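\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ms}[1]{\|#1\|_{\rm ms}}
\newcommand{\proofpart}[1]{\par\medskip\noindent\underline{\it #1}\par\smallskip}

\begin{document}
\title{The Price of Periodic Excitation in\\ Discrete-Time Multivariable Extremum Seeking}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how much multivariable extremum seeking loses by using a periodic dither. The map is convex in $n$ inputs, its curvature is dominated by a fixed unknown matrix of trace at most $\Lambda$, and its optimizer moves with speed at most $v$. The controller receives one two-point difference along the dither per iteration. We prove that, with dithers of period at most $N$, the best worst-case time average of the gradient norm is of order $v\Lambda n^2/N$, for $Cn\le N\le n^2/\ln^2 n$. The lower bound holds for every controller and every event trigger. The upper bound is attained, globally, by a relay with a dead zone and by most binary dithers. Thus one fixed dither with period of order $n^2$ comes within a factor $O(\ln^2n)$ of the best random dither, on all such maps at once. In contrast, one sinusoid per channel loses a factor of order at least $n/\ln n$, whatever the frequencies, if polynomially small measurement errors are allowed. We also determine how far the update rate can be reduced without loss. For static $\mu$-strongly convex maps with exact measurements, an event-triggered scheme with a periodic dither converges exponentially, after a start-up phase, with time constant $O((\Lambda/\mu)\ln^2n)$. The constants are absolute but large.
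\end{abstract}

\begin{IEEEkeywords}
Extremum Seeking; Event-Triggered Control; Dither Design; Fundamental Limits; Discrete-Time Systems.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{R}{eal-time} optimization becomes difficult when many coupled inputs must be tuned from one measured output. Each sample reveals the slope of the map in at most one direction, and the optimum may move before the other directions have been explored. The designer has two main decisions to make: in which directions to probe, and when to update the actuator.

Extremum seeking (ES) \cite{KW,CKAL,GKN} usually settles the first decision by giving each channel a sinusoid. Averaging then reduces the loop to a gradient method. On a quadratic map, the average system is the same for all zero-mean dithers that satisfy the usual orthogonality conditions. It therefore cannot tell which dither tolerates the fastest adaptation. The shape of a scalar dither was studied in \cite{TNM}, random dithers in \cite{Sp,MK}, and short binary dithers built from Hadamard matrices in \cite{BFMW}. For one sinusoidal scheme, an evaluation cost that grows linearly with the dimension is derived in \cite{Sch}.

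Event-triggered control \cite{Tab} addresses the second decision. It was combined with ES in continuous time in \cite{RAut}. Rodrigues, Oliveira, Krsti\'c and Allg\"ower treated discrete time, first for scalar maps \cite{R1} and then for multivariable maps \cite{R2}. The latter paper identifies the interaction of periodic excitation, aperiodic updates and channel coupling as the central difficulty, and analyzes it through an average system. This leaves open what performance is possible at all with a periodic dither and a limited number of updates.

For random excitation, a benchmark is known. Methods that draw a fresh direction at each step have rates governed by the \emph{trace} $\Lambda$ of the Hessian \cite{LL,Mal,Yue}. The trace is the sum of the single-channel curvatures, so these rates are insensitive to coupling. The standard deterministic bounds involve the largest curvature $L$, which coupling can raise up to $\Lambda$, together with an explicit factor $n$ for finite differences or $n^2$ for direct search \cite{DV}. Sun and Ye \cite{SY} proved that cyclic coordinate descent really can be much slower than its randomized version. Their theorem concerns a particular method and a particular sequence of directions, of period $n$.

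This paper considers all periodic sequences. For convex maps whose curvature is dominated by a fixed matrix, and with the time-averaged gradient norm as criterion, we show that the loss caused by a period $N$ is the factor $n^2/N$, for $Cn\le N\le n^2/\ln^2n$. Theorem~\ref{thm:track} attains this factor with a model-free law that needs only a bound on the speed of the optimizer. Theorem~\ref{thm:lower} shows that no controller driven by two-point differences does better, even if it knows the map. It also bounds the update rate, and shows that sinusoids lose almost a factor $n$ in the presence of very small measurement errors. For static strongly convex maps, Theorem~\ref{thm:exp} gives global exponential convergence at the trace-dependent rate, up to the factor $n^2/N+\ln^2 n$. Theorem~\ref{thm:static} shows that the loop of \cite{R2} pays the factor $n^2/N$ on static quadratic maps under any trigger. To our knowledge, trace-dependent guarantees on this class were previously available only with fresh randomness, and no sharp dependence on the period was known.

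The main tool is an averaging inequality that holds for one fixed dither, simultaneously for all maps in the class and all switching patterns. The state may change substantially within a period, and the map may be chosen with full knowledge of the dither. The reason this is possible is that convexity bounds the nuclear norm of the gradient increments at every time scale, and a typical binary sequence cannot be evaded by any trajectory with this property.

Several ingredients are borrowed. For constant trajectories, the inequality is an embedding of Kashin type \cite{Ka}. The dyadic decomposition is that of the Rademacher--Menshov theorem, and the use of nuclear norms follows \cite{SS}. The dimension count behind $n^2/N$ is analogous to that for subspace designs \cite{GK}. The update in Theorem~\ref{thm:exp} is the three-point step of \cite{BGR}, and its final counting argument is adapted from \cite{GRVZ}.

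\section{Preliminaries}

\textbf{Notation.} Double bars $\|\cdot\|$ denote the Euclidean norm and its induced matrix norm, and $\|\cdot\|_*$ denotes the nuclear norm. For $H>0$, $\|x\|_H^2=x^\top Hx$. The orthogonal projector onto a subspace $V$ is $P_V$. The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Throughout, $n\ge2$.

Fix $C_0=160$, and let $W$ be the smallest power of two with $W\ge100C_0^2n$. A \emph{dyadic interval} is a set $\{jm,\dots,(j+1)m-1\}$, where $j\ge 0$ is an integer and $m\in\{1,2,4,\dots,W\}$. Those of length $W$ are called \emph{windows}. A period $N$ is \emph{admissible} if $N\in\{W,2W,\dots,nW\}$. For such $N$, set
\begin{equation}
\Pi:=\frac{n^2}{N}+\ln^2n,\qquad \beta_m:=\sqrt{N+nm}.
\end{equation}
Since $\sum_m\beta_m\le\sqrt N\log_2(2W)+4\sqrt{nW}$, where the sum runs over the dyadic lengths, one has
\begin{equation}
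\Big(\sum_m\beta_m\Big)^2\le CN\Pi. \label{eq:beta}
\end{equation}

For a sequence $x=(x[0],\dots,x[N-1])$ in $\R^n$, write $\Sigma(x):=\sum_k\|x[k]\|$.

\begin{definition}[Multiscale Norm]
An \emph{$m$-sequence} is a sequence that is constant on each dyadic interval of length $m$. If its values are the columns of $D\in\R^{n\times N/m}$, its \emph{cost} is $\beta_m\|D\|_*$. For $m=W$, the cost is the smaller of this number and $\sqrt{n/W}\,\Sigma(x)$. The norm $\ms{x}$ of an arbitrary sequence is the infimum of the total cost over all decompositions of $x$ into a finite sum of such sequences.
\end{definition}

Costs will be estimated as follows. If $D$ has columns $d_j$ and $H>0$, the factorization $D=H^{1/2}(H^{-1/2}D)$ and the Cauchy--Schwarz inequality for matrices give
\begin{equation}
\|D\|_*\le\sqrt{\tr H}\,\Big(\sum_j\|d_j\|_{H^{-1}}^2\Big)^{1/2}. \label{eq:nuc}
\end{equation}

\section{Problem Formulation}

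We consider the nonlinear map
\begin{equation}
Q_k(\theta)=Q^*[k]+f(\theta-\theta^*[k]),\qquad\theta\in\R^n, \label{eq:map}
\end{equation}
where $f$, the optimizer $\theta^*[k]$ and the offset $Q^*[k]$ are unknown. Let $0<L\le\Lambda\le nL$.

\begin{assumption}\label{as:map}
The function $f$ is convex and differentiable, with $\min f=f(0)=0$. There is a matrix $H>0$ with $\tr H\le\Lambda$ and $\|H\|\le L$ such that, for all $x$ and $d$,
\begin{equation}
f(x+d)\le f(x)+\nabla f(x)^\top d+\tfrac12\|d\|_H^2. \label{eq:smooth}
\end{equation}
\end{assumption}

The quadratic maps of \cite{R2} with a positive definite Hessian correspond to $f(x)=\frac12x^\top Hx$. If only the trace is constrained, then $L=\Lambda$. By \cite[Theorem~2.1.5]{Ne}, applied to $f(H^{-1/2}\cdot)$, the difference $d=\nabla f(x)-\nabla f(x')$ satisfies
\begin{equation}
\|d\|_{H^{-1}}^2\le d^\top(x-x'),\qquad\|d\|_{H^{-1}}\le\|x-x'\|_H. \label{eq:coco}
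\end{equation}

\subsection{Discrete-Time Extremum Seeking Loop}

The estimate is generated by the integrator
\begin{equation}
\hat\theta[k+1]=\hat\theta[k]+u[k].
\end{equation}
An \emph{update} occurs at $k$ if $u[k]\ne u[k-1]$. The estimation error and the gradient are
\[
\tilde\theta[k]:=\hat\theta[k]-\theta^*[k],\qquad G[k]:=\nabla f(\tilde\theta[k]).
\]
Iteration $k$ takes two samples $y^\pm[k]=Q_k(\hat\theta[k]\pm aS[k])$, where $S[k]\in\R^n$ is the dither and $a>0$. The offset is arbitrary and is removed by taking the difference
\begin{equation}
z[k]=\frac{y^+[k]-y^-[k]}{2a}+e[k],
\end{equation}
where $e[k]$ is a measurement error.

\begin{assumption}\label{as:drift}
For all $k$, $\|\theta^*[k+1]-\theta^*[k]\|\le v$ and $|e[k]|\le\delta$.
\end{assumption}

Convexity and \eqref{eq:smooth} imply
\begin{equation}
\big|z[k]-S^\top[k]G[k]\big|\le\delta+\tfrac a4\|S[k]\|_H^2. \label{eq:zerr}
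\end{equation}
For quadratic $f$, exactly $z[k]=S^\top[k]G[k]+e[k]$.

A \emph{scheme} consists of a dither, which does not depend on the measurements, and of any rule that computes $u[k]$ from $z[0],\dots,z[k]$ and the dither. Both may be random, but a \emph{periodic} or \emph{sinusoidal} dither always means a deterministic one. The \emph{tracking index} of a scheme is
\begin{equation}
\mathcal J:=\sup\ \limsup_{T\to\infty}\frac1T\sum_{k<T}\E\|G[k]\|. \label{eq:J}
\end{equation}
The supremum is over all instances $(f,\theta^*,e)$ that satisfy Assumptions~\ref{as:map} and~\ref{as:drift}. The increments of $\theta^*$ and the errors may be random, independently of any randomness in the scheme.

\subsection{Binary Periodic Dithers}

For a sequence $x$ of length $N$, let $\Sigma_S(x):=\sum_k|S^\top[k]x[k]|$. The following property takes the place of the usual conditions on the probing frequencies.

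\begin{definition}[Rich Dither]
A dither $S[k]\in\{-1,1\}^n$ with admissible period $N$ is \emph{rich} if every sequence $x$ satisfies
\begin{equation}
\frac{\Sigma(x)}{\sqrt2}-C_0\ms{x}\le\Sigma_S(x)\le\Sigma(x)+C_0\ms{x}. \label{eq:rich}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:exist}
For each admissible $N$, at least nine tenths of the binary dithers of period $N$ are rich.
\end{lemma}

Richness does not involve the map, so the dither is selected once. Its two consequences are stated next. In both, $S$ is rich and $H$ is as in Assumption~\ref{as:map}. The three lemmas are proved in Appendix~\ref{app:B}.

\begin{lemma}[Averaging Under Arbitrary Switching]\label{lem:avg}
Let $\alpha>0$ and let $x$ be a sequence of length $N$. Suppose that, for each dyadic interval $I$ and all $i,k\in I$, the difference $d=x[i]-x[k]$ satisfies
\begin{equation}
\|d\|_{H^{-1}}^2\le\alpha\sum_{t\in I}\big(|S^\top[t]d|+\|d\|\big). \label{eq:slow}
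\end{equation}
Then $\Sigma_S(x)\ge\frac12\Sigma(x)-C\alpha N\Lambda\Pi$.
\end{lemma}

By \eqref{eq:coco}, condition \eqref{eq:slow} holds for the gradient along any trajectory that moves at iteration $t$ by a multiple of $S[t]$ with coefficient in $[-\alpha,\alpha]$, plus a drift of norm at most $\alpha$. It does not matter how these coefficients are chosen.

\begin{lemma}\label{lem:block}
Let $\ell$ be a dyadic length and let $|\sigma[k]|\le1$. Summing over the dyadic intervals $B$ of length $\ell$ in one period,
\begin{equation}
\sum_B\Big\|\sum_{k\in B}\sigma[k]S[k]\Big\|_H^2\le C\big(NL\ell+\Lambda\beta_\ell^2\big). \label{eq:block}
\end{equation}
In particular, $\sum_{k<N}\|S[k]\|_H^2\le CN\Lambda$.
\end{lemma}

\subsection{Event-Triggering Mechanisms}

The first mechanism is intended for tracking. It has a step $\alpha>0$, a threshold $\vartheta\ge0$ and a dwell time $\ell\le n$, which is a power of two.

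\begin{definition}[Dead-Zone Trigger]\label{def:dead}
An event occurs when $|z[k]|>\vartheta$. Set $\sigma[k]=\operatorname{sgn}z[k]$ at events and $\sigma[k]=0$ otherwise. The estimate is constant on each \emph{block} $B=\{b,\dots,b+\ell-1\}$, where $b$ is a multiple of $\ell$, and
\begin{equation}
\hat\theta[b+\ell]=\hat\theta[b]-\alpha\sum_{k\in B}\sigma[k]S[k]. \label{eq:law}
\end{equation}
\end{definition}

An event carries one bit, and there are at most two updates per block. The analysis uses only
\begin{equation}
|\sigma[k]|\le1,\qquad\sigma[k]z[k]\ge|z[k]|-\vartheta. \label{eq:sector}
\end{equation}
It therefore also covers linear demodulation with a saturation, $\sigma[k]=\operatorname{sat}(z[k]/\vartheta)$.

The second mechanism is intended for a static map $Q$ whose values are measured exactly. It starts with one measurement of $Q(\hat\theta[0])$ and uses the amplitude $a_j$ in window $j$.

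\begin{definition}[Record Trigger]\label{def:record}
An event occurs when $\min\{y^+[k],y^-[k]\}$ is smaller than the stored value $Q(\hat\theta[k])$. At an event, the better of the two probing points becomes $\hat\theta[k+1]$ and its output is stored. Otherwise the estimate is held. Window $j$ is \emph{successful} if the stored value decreases in it by at least $W\Lambda\Pi a_j^2$. In that case $a_{j+1}=2a_j$, and otherwise $a_{j+1}=a_j/2$.
\end{definition}

\section{Stability Analysis}

Both results of this section are global and concern the actual closed loop.

\begin{theorem}\label{thm:track}
Let $S$ be a rich dither of period $N$, let Assumptions~\ref{as:map} and~\ref{as:drift} hold, and set $\Xi:=L\ell+\Lambda\Pi$. Consider the mechanism of Definition~\ref{def:dead} with $\alpha\ge\max\{4v,a\}$, and suppose that $\vartheta,\delta\le\alpha\Xi$. Then, for every initial condition and every positive multiple $T$ of $N$,
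\begin{equation}
\frac1T\sum_{k<T}\|G[k]\|\le\frac{4f(\tilde\theta[0])}{\alpha T}+C\alpha\,\Xi. \label{eq:main}
\end{equation}
In particular, for $\alpha=4v>0$,
\begin{equation}
\mathcal J\le Cv\Big(L\ell+\Lambda\frac{n^2}{N}+\Lambda\ln^2n\Big). \label{eq:Jup}
\end{equation}
\end{theorem}

\begin{proof}
We estimate the change of $f$ over one period, taken to be $0\le k<N$. Let $\bar G[k]:=G[b]$, where $b$ is the first point of the block containing $k$. The proof has three parts.

\proofpart{A. Error Due to Holding}

Only the optimizer moves within a block. Hence $\|G[k]-\bar G[k]\|\le L\ell v$, and
\begin{equation}
\Sigma(G-\bar G)\le NL\ell v. \label{eq:hold}
\end{equation}
Let $G_m[k]:=G[m\lfloor k/m\rfloor]$. Then $G-\bar G$ is the sum of the $(m/2)$-sequences $G_{m/2}-G_m$ over $m=2,4,\dots,\ell$. The matrix of each has at most $N/m$ nonzero columns. By \eqref{eq:coco}, these have $H^{-1}$-norm at most $\sqrt L\,vm$. Therefore \eqref{eq:nuc} and \eqref{eq:beta} give
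\[
\ms{G-\bar G}\le\beta_\ell\sqrt\Lambda\sum_{m\le\ell}v\sqrt{NLm}\le CvN\Xi.
\]
From \eqref{eq:rich}, $\Sigma_S(G-\bar G)\le CvN\Xi$. Together with \eqref{eq:zerr} and Lemma~\ref{lem:block}, this yields
\begin{equation}
\sum_k\big|z[k]-S^\top[k]\bar G[k]\big|\le C\alpha N\Xi. \label{eq:zsum}
\end{equation}

\proofpart{B. Excitation in Closed Loop}

We verify \eqref{eq:slow} for $\bar G$. If $I$ lies within a block, then $d=0$. Otherwise $I$ is a union of blocks and $d=G[b]-G[b']$ for two block starts $b,b'\in I$. By \eqref{eq:law}, $\tilde\theta[b]-\tilde\theta[b']$ is a combination of the $S[t]$, $t\in I$, with coefficients in $[-\alpha,\alpha]$, plus a vector of norm at most $|I|v$. Thus \eqref{eq:coco} implies \eqref{eq:slow}.

By \eqref{eq:sector}, every real number $\rho$ satisfies
\[
\sigma[k]\rho\ge|\rho|-\vartheta-2|z[k]-\rho|.
\]
Take $\rho=S^\top[k]\bar G[k]$ and sum. Lemma~\ref{lem:avg} and \eqref{eq:zsum} give
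\begin{equation}
\sum_k\sigma[k]S^\top[k]\bar G[k]\ge\tfrac12\Sigma(\bar G)-C\alpha N\Xi. \label{eq:excite}
\end{equation}

\proofpart{C. Lyapunov Inequality}

Let $p_B=\alpha\sum_{k\in B}\sigma[k]S[k]$. The optimizer moves by at most $\ell v$ between $b$ and $b+\ell$, so \eqref{eq:smooth} gives
\begin{align*}
f(\tilde\theta[b+\ell])&\le f(\tilde\theta[b])-G^\top[b]p_B+\ell v\|G[b]\|\\
&\quad+\|p_B\|_H^2+L\ell^2v^2.
\end{align*}
Sum over the blocks and use \eqref{eq:excite}, \eqref{eq:block} and $v\le\alpha/4$. The result is
\[
f(\tilde\theta[N])\le f(\tilde\theta[0])-\tfrac\alpha4\Sigma(\bar G)+C\alpha^2N\Xi.
\]
By \eqref{eq:hold}, $\bar G$ may be replaced by $G$ after enlarging $C$. The same inequality holds in every period. Adding these inequalities and using $f\ge0$ proves \eqref{eq:main}, and \eqref{eq:Jup} follows.
\end{proof}

With $\ell=1$ and $\vartheta=0$, the scheme does not use $\Lambda$ or $L$. The next theorem removes the residual term when the map is static.

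\begin{theorem}\label{thm:exp}
Let $S$ be a rich dither of period $N$. Suppose that $\theta^*$ and $Q^*$ are constant, that the outputs are measured exactly, and that $f$ satisfies Assumption~\ref{as:map} and is $\mu$-strongly convex. Under the mechanism of Definition~\ref{def:record}, for every $a_0>0$, every initial condition with $F_0:=f(\tilde\theta[0])>0$, and all $k\ge0$,
\begin{equation}
f(\tilde\theta[k])\le F_0\exp\Big(-\frac{c\mu}{\Lambda\Pi}\max\{k-k_0,0\}\Big), \label{eq:exp}
\end{equation}
where $k_0=CN+Cn\,|\ln(a_0\Lambda\Pi/\sqrt{\mu F_0})|$. Moreover, $a_j\to0$.
\end{theorem}

\begin{proof}
Let $F_j:=f(\tilde\theta[jW])$, and let $\gamma_j$ be the mean of $\|G[k]\|$ over window $j$. The cost $f(\tilde\theta[k])$ is nonincreasing, so it suffices to consider the times before it vanishes. Let $A$ be an absolute constant, to be chosen large.

\proofpart{A. Few Windows Are Deceptive}

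Call window $j$ \emph{deceptive} if it is unsuccessful although $\gamma_j\ge A\Lambda\Pi a_j$. Consider one period, and let $q$ be the number of its deceptive windows. Define $x[k]=G[k]/\gamma_j$ on these windows and $x[k]=0$ elsewhere, so that $\Sigma(x)=qW$.

Each dyadic interval lies within a single window, and $a_j/\gamma_j\le1/(A\Lambda\Pi)$ on deceptive windows. Hence \eqref{eq:coco} gives \eqref{eq:slow} with $\alpha=1/(A\Lambda\Pi)$. By Lemma~\ref{lem:avg},
\[
qW/2\le\Sigma_S(x)+CN/A.
\]
On the other hand, \eqref{eq:smooth} and the triggering rule imply
\[
|S^\top[k]G[k]|\le\frac{f(\tilde\theta[k])-f(\tilde\theta[k+1])}{a_j}+\frac{a_j}{2}\|S[k]\|_H^2.
\]
Deceptive windows are unsuccessful, so Lemma~\ref{lem:block} gives
\[
\Sigma_S(x)\le\frac{N\Lambda\Pi+CN\Lambda}{A\Lambda\Pi}\le\frac{CN}{A}.
\]
For $A$ large enough, at most one eighth of the windows of each period are therefore deceptive. Strong convexity implies $H\ge\mu I$ and hence $\Lambda\ge n\mu$. We may thus also require that
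\[
\eta:=\frac{W\mu}{A^2\Lambda\Pi}\le\frac12.
\]

\proofpart{B. Exponential Convergence}

Set $r_j:=\log_2(A\Lambda\Pi a_j/\sqrt{\mu F_j})$. Window $j$ is successful exactly when $F_j-F_{j+1}\ge4^{r_j}\eta F_j$, and
\begin{equation}
r_{j+1}=r_j\pm1+\tfrac12\log_2(F_j/F_{j+1}), \label{eq:r}
\end{equation}
with the plus sign after a success. There are three cases.

\emph{Case 1: success with $r_j\ge-2$.} Then $F_{j+1}\le(1-\eta/16)F_j$. Among the first $J$ windows, this happens at most $(16/\eta)\ln(F_0/F_J)$ times.

\emph{Case 2: no success, with $r_j<0$.} Then $F_{j+1}\ge F_j/2$. Since $\|\nabla f\|^2\ge2\mu f$, one has $\gamma_j\ge\sqrt{\mu F_j}>A\Lambda\Pi a_j$. The window is deceptive, so this happens at most $(J+N/W)/8$ times.

\emph{Case 3: success with $r_j<-2$, or no success with $r_j\ge0$.} The term $\pm1$ in \eqref{eq:r} then reduces $|r_j+1|$ by one. In the other two cases it increases $|r_j+1|$ by at most one.

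Adding the changes over $J$ windows and using $|r_J+1|\ge0$,
\[
\frac{3J}{4}-\frac{N}{4W}-|r_0+1|\le\frac{33}{\eta}\ln\frac{F_0}{F_J}.
\]
Taking $J=\lfloor k/W\rfloor$ and using monotonicity proves \eqref{eq:exp}. Finally, $a_{j+1}\le\max\{a_j/2,\,2\sqrt{F_j/(W\Lambda\Pi)}\}$, so $a_j\to0$.
\end{proof}

As an example, let $\mu=1$ and $H=I+\mathbf 1\mathbf 1^\top$, which describes channels coupled through their sum. Here $\Lambda=2n$ and $L=n+1$. With $N=nW$, the time constant in \eqref{eq:exp} is $O(n\ln^2n)$ iterations after the start-up phase. The standard bounds for gradient descent and accelerated gradient descent with finite differences are of order $nL/\mu\approx n^2$ and $n\sqrt{L/\mu}\approx n^{3/2}$.

\section{Fundamental Limits}

\subsection{Moving Optimizer, Arbitrary Controller}

\begin{theorem}\label{thm:lower}
Let $v>0$. The following bounds hold for every scheme.
\begin{enumerate}
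\item[(a)] For any dither, random or not, $\mathcal J\ge cv\Lambda$.
\item[(b)] If the dither has period $N\ge n$, then
\[
\mathcal J\ge cv\min\{nL,\ \Lambda n^2/N\}.
\]
\item[(c)] Let $S_i[k]=b_i\sin(\omega_ik+\phi_i)$, with $|b_i|\le1$ and arbitrary frequencies and phases. If $\delta\ge\varepsilon v\Lambda$ for some $\varepsilon\in(0,1]$, then
\[
\mathcal J\ge cv\min\{nL,\ \Lambda n/\ln(n/\varepsilon)\}.
\]
\item[(d)] If on every instance the expected number of updates before time $T$ is at most $2T/\ell+o(T)$, then $\mathcal J\ge cvL\ell$.
\end{enumerate}
Each bound is forced by a quadratic $f$ that may be revealed to the controller. Parts (a), (b) and (d) hold with $\delta=0$.
\end{theorem}

\begin{proof}
Let $f(x)=\frac12x^\top Hx$. We use Hessians of the form
\begin{equation}
H=\lambda P_V+\frac{\Lambda}{2n}(I-P_V),\quad\lambda=\min\Big\{L,\frac{\Lambda}{2\dim V}\Big\}, \label{eq:H}
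\end{equation}
which satisfy Assumption~\ref{as:map} for every subspace $V\ne\{0\}$.

\proofpart{A. Invisible Motions}

Divide time into segments. On a segment $\{b,\dots,b+q-1\}$, let
\[
\theta^*[b+t]=\theta^*[b]+vt\,\xi,\qquad0\le t\le q,
\]
where $\xi\in V$ is a random unit vector, drawn independently for each segment. Condition on the past and on all randomness of the scheme. Suppose that $U\subset V$ is a subspace such that the reflection $\xi\mapsto\xi-2P_U\xi$ preserves the law of $\xi$ and leaves the measurements in the segment unchanged. The reflection then leaves $\hat\theta[b+t]$ unchanged, while it changes $G[b+t]$ by $2\lambda vtP_U\xi$. By the triangle inequality, $\E\|G[b+t]\|\ge\lambda vt\,\E\|P_U\xi\|$. The mean over the segment is at least
\begin{equation}
\tfrac12\lambda v(q-1)\,\E\|P_U\xi\|. \label{eq:blind}
\end{equation}
With $e=0$, the measurements are unchanged whenever $U$ is orthogonal to $S[b+1],\dots,S[b+q-1]$.

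For (a), take $V=\R^n$, $q=\lfloor n/2\rfloor+1$ and $\xi$ uniform on the sphere. Let $U$ be the orthogonal complement of these $q-1$ vectors. Then $\E\|P_U\xi\|\ge\E\|P_U\xi\|^2\ge1/2$ and $\lambda=\Lambda/(2n)$, so \eqref{eq:blind} proves (a).

For (b), divide each period in the same way into $\lceil N/n\rceil\le2N/n$ segments. All have length $n$, except possibly a shorter last one. For segment $j$, choose a unit vector $\xi_j$ orthogonal to its $q-1\le n-1$ vectors above. Use $\xi=\pm\xi_j$ with a random sign, and $U=\R\xi_j$. By periodicity, the same vectors serve in every period. Their span $V$ therefore has dimension at most $2N/n$, and $\lambda\ge\min\{L,\Lambda n/(4N)\}$. At least half of the iterations lie in segments of length $n$, so \eqref{eq:blind} proves (b).

\proofpart{B. Sinusoids}

Let $p=\lceil\log_2(n/\varepsilon)\rceil$ and $m=2p+1$. If $m>n$ or $n<60$, then (c) follows from (a). Otherwise, by aliasing, assume that all $\omega_i$ lie in $[0,\pi]$. Sort them and form $\lfloor n/m\rfloor$ disjoint groups of $m$ consecutive frequencies. One group lies within $\pi m/n\le3\pi p/n$ of some $\bar\omega$. Let $V$ be the coordinate subspace of this group, and use segments of length $q=\lfloor n/60\rfloor+1$.

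For $\xi\in V$, with $\mathrm j=\sqrt{-1}$,
\[
S^\top[b+t]\,\xi=\operatorname{Im}\Big(\mathrm e^{\mathrm j\bar\omega t}\sum_i\xi_i\zeta_i\,\mathrm e^{\mathrm j(\omega_i-\bar\omega)t}\Big),
\]
where the numbers $\zeta_i$ depend on the segment and satisfy $|\zeta_i|\le1$. The conditions $\sum_i\xi_i\zeta_i(\omega_i-\bar\omega)^r=0$, $0\le r<p$, are $2p$ real linear equations in $2p+1$ unknowns. Choose a unit solution, give it a random sign, and let $U$ be its span. For $t<q$ one has $|(\omega_i-\bar\omega)t|\le\pi p/20$. Taylor's formula and $p!\ge(p/\mathrm e)^p$ give
\[
|S^\top[b+t]\,\xi|\le\sqrt m\,\frac{(\pi p/20)^p}{p!}\le\sqrt m\,2^{-p}.
\]
Set $e[b+t]=\lambda vt\,S^\top[b+t]\,\xi$. This error cancels the dependence of $z[b+t]$ on $\xi$. It is allowed, because its magnitude is at most $\Lambda vn2^{-p}\le\delta$. Now \eqref{eq:blind}, with $\lambda=\min\{L,\Lambda/(2m)\}$, proves (c).

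\proofpart{C. Sparse Updates}

If $\ell<8$, then (d) follows from (a). Otherwise let $q=\lfloor\ell/8\rfloor$ and let $V$ be the first coordinate axis, so that $\lambda\ge L/2$. On each segment of length $2q$, move the optimizer along $V$ with velocity $v$ for $q$ iterations and with velocity $-v$ for $q$ iterations.

In expectation, at least half of the segments are asymptotically free of updates. On such a segment, endpoints included, $\hat\theta$ is affine in $k$. Thus $\tilde\theta_1$ is affine on each half, with slopes that differ by $2v$. One slope has magnitude at least $v$, and the sum of $\|G[k]\|$ over that half is at least $\lambda vq^2/4$. Each point is counted at most twice. Hence $\mathcal J\ge c\lambda vq$, which proves (d).
\end{proof}

\begin{corollary}\label{cor}
Let $v>0$ and $0\le\delta\le v\Lambda$. Let $\ell\le n$ be a power of two, and suppose that
\[
\max\{W,\ n\Lambda/L\}\le N\le n^2/\ln^2n.
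\]
Let $\mathcal J^*$ be the infimum of $\mathcal J$ over all schemes whose dither has period at most $N$ and whose update rate is bounded as in Theorem~\ref{thm:lower}(d). Then
\begin{equation}
cv\Big(L\ell+\Lambda\frac{n^2}{N}\Big)\le\mathcal J^*\le Cv\Big(L\ell+\Lambda\frac{n^2}{N}\Big).
\end{equation}
\end{corollary}

\begin{proof}
Apply Lemma~\ref{lem:exist} and \eqref{eq:Jup} with the period $W\lfloor N/W\rfloor$. For the lower bound, every period at most $N$ has a multiple between $n$ and $N$, so parts (b) and (d) of Theorem~\ref{thm:lower} apply.
\end{proof}

In this range, updates can be spaced by about $(\Lambda/L)\,n^2/N$ iterations without changing the order of the tracking index, and no trigger allows a spacing of larger order.

Now let $L=\Lambda$ and $\ell=1$. A rich dither of period $nW$ has $\mathcal J\le Cv\Lambda\ln^2n$, whereas no dither improves on $cv\Lambda$. Sinusoids have $\mathcal J\ge cv\Lambda n/\ln n$ even for errors as small as $\delta=n^{-10}v\Lambda$. A longer period does not help them, because some of their frequencies are always close together.

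\subsection{Static Optimizer, Arbitrary Trigger}

A static quadratic map can be identified by an unrestricted controller, so a lower bound for it must use the structure of the loop. The tuning law in \cite{R2} holds the last transmitted gradient estimate $M[k_l]y[k_l]$, where $M$ is the demodulation signal. With a gain matrix $K$ and $D[k]=KM[k]$, it has the form
\begin{equation}
u[k]=c_lD[k_l],\qquad k_l\le k<k_{l+1},\quad k_0=0. \label{eq:zoh}
\end{equation}
We allow the event times $k_l$ and the scalars $c_l$ to be arbitrary. This covers every trigger and any processing of the scalar output before demodulation. It also covers Definition~\ref{def:dead} with $\ell=1$, and Definition~\ref{def:record}.

\begin{theorem}\label{thm:static}
Let $n\ge C$, let $D$ have period $N$ with $n\le N\le n^2$, and let $0<\mu\le\Lambda/(2n)$. There are a matrix $H\ge\mu I$ with $\tr H\le\Lambda$ and a unit vector $w$ with $Hw=\mu w$ such that the following holds. For the static map $f(x)=\frac12x^\top Hx$, every trajectory of \eqref{eq:zoh} with $\tilde\theta[0]=Rw$, $R>0$, satisfies, for all $T\ge 1$,
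\begin{equation}
\sum_{k\le T}\|G[k]\|\ge cR\min\Big\{\mu T,\ \Lambda\frac{n^2}{N}\Big\}. \label{eq:static}
\end{equation}
\end{theorem}

\begin{proof}
We construct a slowly varying linear functional that annihilates the directions of motion.

\proofpart{A. Construction of the Hessian}

Choose integer nodes $t_j$, repeating with period $N$, with gaps between $n/16$ and $n/8$. There are at most $16N/n\le16n$ nodes per period. The span $E_j$ of the vectors $D[k]$, $t_{j-1}<k<t_{j+1}$, has dimension at most $n/4$. By (A4) in Appendix~\ref{app:A} and a union bound, some unit vector $w$ satisfies $\|P_{E_j}w\|^2\le1/2$ for all $j$. Define
\[
\psi[t_j]:=\frac{w-P_{E_j}w}{\|w-P_{E_j}w\|^2},
\]
and interpolate linearly between the nodes. Then $\|\psi[k]\|\le\sqrt2$ and $\psi^\top[k]w=1$, so $\|\psi[k]-w\|\le1$. Moreover,
\begin{equation}
\psi^\top[k]D[k]=0,\qquad\|\psi[k+1]-\psi[k]\|\le32/n. \label{eq:psi}
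\end{equation}
The vectors $\psi[t_j]-w$ lie in a nonzero subspace $V\perp w$ of dimension at most $16N/n$. Set $H=\lambda P_V+\mu(I-P_V)$, with $\lambda=\Lambda/(2\dim V)$. Then $\tr H\le\Lambda$ and $\lambda\ge\max\{\mu,\Lambda n/(32N)\}$.

\proofpart{B. Bound on the Motion}

Let $\varphi[k]=\psi^\top[k]\tilde\theta[k]$, so that $\varphi[0]=R$ and $|\varphi[k]|\le\sqrt2\|G[k]\|/\mu$. If $\varphi[k]\ge R/2$ for all $k\le T$, then \eqref{eq:static} holds.

Otherwise, stop at the first time at which $\varphi<R/2$, and treat it as a last event. By \eqref{eq:zoh} and \eqref{eq:psi},
\[
\varphi[k_{l+1}]-\varphi[k_l]=(\psi[k_{l+1}]-\psi[k_l])^\top\tilde\theta[k_{l+1}].
\]
The difference in parentheses belongs to $V$. Hence
\begin{equation}
\frac R2\le\frac{32}{n\lambda}\sum_l(k_{l+1}-k_l)\,\|G[k_{l+1}]\|. \label{eq:kin}
\end{equation}
Between events $G$ is affine, so $G[k_{l+1}]=2G[k_{l+1}-t]-G[k_{l+1}-2t]$ for integers $0\le t\le(k_{l+1}-k_l)/2$. Summing over $t$ gives
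\[
(k_{l+1}-k_l)\,\|G[k_{l+1}]\|\le6\sum_{k=k_l}^{k_{l+1}}\|G[k]\|.
\]
Inserting this in \eqref{eq:kin} yields $\sum_{k\le T}\|G[k]\|\ge cRn\lambda$, which proves \eqref{eq:static}.
\end{proof}

For $T\ge2n^3/N$, choose $\mu=\Lambda n^2/(NT)$. Since $f(\tilde\theta[0])=\mu R^2/2$, inequality \eqref{eq:static} becomes
\[
\frac1T\sum_{k\le T}\|G[k]\|\ge c\sqrt{\frac{n^2}{N}\cdot\frac{\Lambda f(\tilde\theta[0])}{T}}.
\]
For admissible $N\le n^2/\ln^2n$, this has the same order as \eqref{eq:main} with $v=0$, $\ell=1$ and the best $\alpha$. Letting $T\to\infty$ in \eqref{eq:static} also shows that an estimate $\|G[k]\|\le M_0\,\mathrm e^{-k/\tau}\|G[0]\|$ can hold on this class only if $M_0(1+\tau)\ge c(\Lambda/\mu)\,n^2/N$.

\section{Conclusions}

For convex maps with a trace-bounded curvature majorant, we have determined the order of the best tracking index as a function of the dither period and the update rate, in the range of Corollary~\ref{cor}. A period of order $n$ suffices for averaging, but performance close to that of random excitation requires a period close to $n^2$. Such a period is also sufficient, with a binary dither and one-bit events. No trigger can make up for a short period or, under small measurement errors, for the use of one sinusoid per channel.

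Three questions remain. The first is whether the factor $\ln^2n$ is necessary for longer periods. The second is to construct rich dithers explicitly, since Lemma~\ref{lem:exist} is probabilistic. The third concerns the constants: our value of $W/n$ exceeds $10^6$, so the theorems establish orders of growth and do not predict the dimension at which the advantage becomes visible in practice.

\appendices

\section{Quoted Results from Probability}\label{app:A}

Let $s,s_0,\dots,s_{N-1}$ be independent and uniform on $\{-1,1\}^n$, and let $g_0,\dots,g_{N-1}$ be independent standard Gaussian vectors.
\begin{itemize}
\item[(A1)] For $d\in\R^n$, $\|d\|/\sqrt2\le\E|s^\top d|\le\|d\|$ \cite{Sz}.
\item[(A2)] For every bounded set $\mathcal X$ of sequences,
\begin{align*}
&\E\sup_{x\in\mathcal X}\Big|\sum_k\big(|s_k^\top x[k]|-\E|s_k^\top x[k]|\big)\Big|\\
&\qquad\le4\sqrt{\pi/2}\ \E\sup_{x\in\mathcal X}\Big|\sum_kg_k^\top x[k]\Big|.
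\end{align*}
This combines symmetrization (a factor $2$), contraction (a factor $2$) and the comparison of signs with Gaussians \cite[Lemma~6.3, Theorem~4.12 and Section~4.2]{LT}.
\item[(A3)] A standard Gaussian $p\times q$ matrix has expected operator norm at most $\sqrt p+\sqrt q$ \cite[Theorem~7.3.1]{Ve}. By the Gaussian Poincar\'e inequality, a $1$-Lipschitz function of a standard Gaussian vector has variance at most one.
\item[(A4)] If $w$ is uniform on the unit sphere and $\dim E\le n/4$, then $\|P_Ew\|^2>1/2$ has probability at most $2\mathrm e^{-cn}$. This is concentration on the sphere \cite[Theorem~5.1.4]{Ve} for the $1$-Lipschitz function $\|P_Ew\|$, whose mean is at most $1/2$.
\end{itemize}

\section{Averaging Along All Trajectories}\label{app:B}

\begin{proof}[Proof of Lemma~\ref{lem:exist}]
Let $\mathcal X$ be the unit ball of $\ms{\cdot}$. For each dyadic length $m$, let $\Gamma_m$ be the matrix whose columns are the sums of the $g_k$ over the dyadic intervals of length $m$. Define
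\[
X_m=\frac{\|\Gamma_m\|}{\beta_m},\qquad Y_I=\frac{\|\sum_{k\in I}g_k\|}{\sqrt{nW}},
\]
where $I$ ranges over the windows of one period.

For an $m$-sequence $x$ with matrix $D$, one has $|\sum_kg_k^\top x[k]|\le\|\Gamma_m\|\,\|D\|_*$. For a $W$-sequence, the same quantity is also at most $\max_IY_I\sqrt{n/W}\,\Sigma(x)$. Therefore
\[
\sup_{x\in\mathcal X}\Big|\sum_kg_k^\top x[k]\Big|\le Z:=\max\big\{\max_mX_m,\ \max_IY_I\big\}.
\]
The entries of $\Gamma_m$ are independent with variance $m$. By (A3),
\begin{align*}
\E X_m&\le\sqrt2,&\operatorname{Var}X_m&\le m/N,\\
\E Y_I&\le1,&\operatorname{Var}Y_I&\le1/n.
\end{align*}
Since $W\le N\le nW$, these variances sum to at most $3$. A maximum of centered variables is at most the square root of the sum of their squares, so $\E Z\le\sqrt2+\sqrt3$.

The left-hand side in (A2) is thus less than $16$. By Markov's inequality, the supremum there is at most $C_0=160$ with probability at least $9/10$. On this event, homogeneity and (A1) give \eqref{eq:rich} for $S[k]=s_k$.
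\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:avg}]
For a dyadic interval $I$, let $t(I)$ be the first index in $I$ at which $\|x[k]\|$ is smallest. If $|I|\ge2$, then $t(I)$ is also the index selected by the half that contains it. Let $I'$ be the other half, and put
\[
d_I:=x[t(I')]-x[t(I)].
\]
For $m\ge2$, let $D_m$ have the columns $d_I$, $|I|=m$, and set $\epsilon_m^2:=\sum_{|I|=m}\|d_I\|_{H^{-1}}^2$. By \eqref{eq:nuc}, $\|D_m\|_*\le\sqrt\Lambda\,\epsilon_m$. The choice of the indices gives
\[
m\|d_I\|\le2\sum_{k\in I'}\|x[k]\|+\sum_{k\in I}\|x[k]\|,
\]
and hence $m\sum_{|I|=m}\|d_I\|\le3\Sigma(x)$.

We first bound $\epsilon_m$ in terms of itself. Let $h$ be the $m$-sequence equal to $d_I$ on each $I$. Summing \eqref{eq:slow} over these intervals and applying the upper inequality in \eqref{eq:rich},
\begin{align*}
\epsilon_m^2&\le\alpha\big(\Sigma_S(h)+\Sigma(h)\big)\\
&\le6\alpha\Sigma(x)+C_0\alpha\beta_m\sqrt\Lambda\,\epsilon_m.
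\end{align*}
Consequently,
\begin{equation}
\epsilon_m\le\sqrt{6\alpha\Sigma(x)}+C_0\alpha\beta_m\sqrt\Lambda. \label{eq:em}
\end{equation}

Next we decompose $x$. Let $x_m$ be the $m$-sequence equal to $x[t(I)]$ on each $I$ of length $m$. Then $x_1=x$, and
\[
x=x_W+\sum_{m\ge2}(x_{m/2}-x_m).
\]
The cost of $x_W$ is at most $\sqrt{n/W}\,\Sigma(x)\le\Sigma(x)/(10C_0)$. The matrix of the $(m/2)$-sequence $x_{m/2}-x_m$ is $D_m$ with zero columns inserted, so its cost is at most $\beta_m\sqrt\Lambda\,\epsilon_m$. From \eqref{eq:em}, \eqref{eq:beta} and Young's inequality,
\begin{align*}
C_0\ms{x}&\le\tfrac1{10}\Sigma(x)+C\sqrt{\alpha N\Lambda\Pi\,\Sigma(x)}+C\alpha N\Lambda\Pi\\
&\le\tfrac15\Sigma(x)+C\alpha N\Lambda\Pi.
\end{align*}
Since $1/\sqrt2-1/5>1/2$, the lower inequality in \eqref{eq:rich} completes the proof.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:block}]
Let $p_B=\sum_{k\in B}\sigma[k]S[k]$ and $X^2=\sum_B\|p_B\|_H^2$. Let $h$ be the $\ell$-sequence equal to $Hp_B$ on $B$. Then $X^2\le\Sigma_S(h)$. The Cauchy--Schwarz inequality gives $\Sigma(h)\le\sqrt{NL\ell}\,X$, and \eqref{eq:nuc} gives $\ms{h}\le\beta_\ell\sqrt\Lambda\,X$. By \eqref{eq:rich},
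\[
X\le\sqrt{NL\ell}+C_0\beta_\ell\sqrt\Lambda,
\]
which proves \eqref{eq:block}. The last assertion is the case $\ell=1$, $\sigma\equiv1$, because $L\le\Lambda$ and $n\le N$.
\end{proof}

\end{document}
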